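# A Parametric Stegall Variational Principle for Multiobjective Optimization with Variable Ordering Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a family of bounded lower semicontinuous functions on a closed bounded subset of a Banach space with the Radon–Nikodým property, depending continuously in the supremum norm on a parameter in a compact metric space $S$. We ask for a small linear perturbation, continuous in the parameter, after which every member attains its minimum. We prove that one always exists if and only if $S$ is a C-space, a class that contains all finite-dimensional compacta. No convexity is assumed.

We apply this to bounded cone-semicontinuous problems with $m$ objectives on such sets, ordered by a lower semicontinuous map of convex cones with a common interior direction. Even if the ordering has cycles, an arbitrarily small linear perturbation produces an exact weakly minimal solution of the convexified problem, carried by at most $m$ feasible points. Single-point solutions can always be produced by small affine perturbations if and only if the ordering is acyclic.

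**Keywords.** Nonconvex vector optimization, Variable ordering structures, Parametric variational principles, Radon–Nikodým property, C-spaces.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 49J27, 46B22, 54F45.

## 1 Introduction

Variational principles give exact solutions of slightly perturbed problems when compactness is not available. Ekeland's principle [1] perturbs by a distance function. Stegall's principle [2] needs only a linear functional, provided that the space has the Radon–Nikodým property (RNP). For vector optimization problems with variable ordering structures [3–5], principles of Ekeland type are given in [6–8]. Those for minimal solutions surveyed in [8, Section 3] require inclusions between the ordering sets at different points. The one for nondominated solutions in [6] has a scalarized conclusion.

Soleimani and Tammer [9] sought vector-valued principles without such inclusions. They attach a scalar problem to every ordering set and apply Ekeland's principle to all these problems. However, the resulting point depends on the ordering set, and their Theorems 4.11 and 5.6 do not hold as stated (Example 2.6). Their approach leads to the question studied here. Can a whole family of nonconvex scalar problems be perturbed so regularly that a fixed point argument matches a solution with its own ordering cone?

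For convex functions, parametric principles are due to Georgiev [10], Veselý [11], and Deville and Procházka [12]. The idea of combining such a principle with a fixed point theorem is already in [10]. Topalova and Zlateva [13] perturb a convergent sequence of functions simultaneously. We treat nonconvex functions, linear perturbations and continua of parameters, and we determine exactly which compact metric parameter spaces can be allowed.

We use the following assumptions.

**(A1)** $X$ is a real Banach space with the RNP, and $\Omega\subseteq X$ is nonempty, closed and bounded.

**(A2)** $k^0\in\mathbb R^m$, and for each $y\in\mathbb R^m$ the set $C(y)\neq\mathbb R^m$ is a closed convex cone with $k^0\in\operatorname{int}C(y)$. The map $C$ is lower semicontinuous in the sense that $\{(y,d)\mid d\in\operatorname{int}C(y)\}$ is open.

**(A3)** $f:\Omega\to\mathbb R^m$ is bounded. There is a closed convex cone $K$ such that $K\setminus\{0\}\subseteq\operatorname{int}C(y)$ for all $y$ and $\{(x,y)\mid x\in\Omega,\ y\in f(x)+K\}$ is closed.

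Reflexive spaces and separable dual spaces have the RNP. Every bounded continuous $f$ satisfies (A3) with $K=\{0\}$. For $z\in X^*$ we consider the problem

$$\operatorname{Min}(f_z,\Omega,C(\cdot)),\qquad f_z(x):=f(x)-z(x)k^0. \tag{$\mathrm P_z$}$$

Section 3 contains the parametric principle and its converse (Theorem 3.6). In Section 4 we show that, under (A1)–(A3), $(\mathrm P_z)$ has an exact relaxed minimal solution for some arbitrarily small $z$ (Theorem 4.2). Section 5 shows that, when a small constant shift along $k^0$ is also allowed, acyclicity is the exact condition for unrelaxed solutions. Section 6 gives applications to necessary conditions and to games.

## 2 Preliminaries

We write $\operatorname{conv}$, $\operatorname{cl}$ and $\operatorname{int}$ for convex hull, closure and interior. For a compact metric space $S$, $\mathcal C(S,X^*)$ is the Banach space of norm continuous maps $S\to X^*$. A subset of a Banach space is *$\tau$-large* if finitely many balls of radius $\tau$ cannot cover it. A function has a *strong minimum* at $x$ if it attains its infimum there and all minimizing sequences converge to $x$.

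Under (A2), the scalarizing functional of Chen and Yang [4],

$$\xi(d,y):=\inf\{t\in\mathbb R\mid d\in tk^0-C(y)\},$$

is finite and sublinear in $d$. It satisfies $\xi(d+tk^0,y)=\xi(d,y)+t$, and $\xi(d,y)<0$ exactly when $d\in-\operatorname{int}C(y)$.

**Definition 2.1.** Write $y'\prec_N y$ if $y-y'\in\operatorname{int}C(y')$, and $y'\prec_M y$ if $y-y'\in\operatorname{int}C(y)$. For $F:\Omega\to\mathbb R^m$, a point $x_*\in\Omega$ is a *weakly nondominated solution* if no $x\in\Omega$ satisfies $F(x)\prec_N F(x_*)$. It is a *weakly minimal solution* if the same holds with $\prec_M$.

We recall the two classical principles in the forms we need.

**Theorem 2.2** [1]. *Let $g$ be a bounded lower semicontinuous function on a nonempty complete metric space, and let $\delta>0$. There is $x_*$ with $g(x_*)<\inf g+\delta$ and $g(x)+\delta d(x,x_*)>g(x_*)$ for all $x\ne x_*$.*

**Theorem 2.3** [2]. *Let* (A1) *hold, and let $g:\Omega\to\mathbb R$ be bounded and lower semicontinuous. There are $z\in X^*$ of arbitrarily small norm such that $g-z$ has a strong minimum on $\Omega$.*

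**Definition 2.4** [14]. A compact metric space $S$ is a *C-space* if, for all positive numbers $\varepsilon_1,\varepsilon_2,\dots$, there are families $\mathcal V_1,\mathcal V_2,\dots$ that together cover $S$, where $\mathcal V_i$ consists of pairwise disjoint open sets of diameter less than $\varepsilon_i$.

The name is unrelated to the ordering map. Finite-dimensional compacta are C-spaces and the Hilbert cube is not [15]. A space is *aspherical* if it is nonempty and every continuous map into it from a sphere of dimension $n\ge0$ is null-homotopic. We use the following case of Uspenskij's selection theorem.

**Theorem 2.5** [16]. *Let $S$ be a compact metric C-space and $Z$ a Banach space. Let $\Phi:S\rightrightarrows Z$ have an open graph and aspherical values. Then $\Phi$ has a continuous selection.*

The next example shows that some change in the statements of [9] is unavoidable.

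**Example 2.6.** Let $\Omega=\{0,\frac14\}\subset\mathbb R$, $f(x)=(4x,0)$, $k^0=(0,1)$, $\varepsilon=4$, and

$$C(y)=\{d\in\mathbb R^2\mid d_2\ge|d_1|+(4y_1-2)d_1\},\qquad B(y)=\{0\}\cup\operatorname{int}C(y).$$

Assumptions (A1)–(A6) of [9] hold. For $y_1\in\{0,1\}$, every $d\in C(y)$ has $d_2\ge-|d_1|$. Hence both points are $\varepsilon k^0$-minimizers and $\varepsilon k^0$-nondominated in the sense of [9].

On the other hand, $(1,-\frac12)\in\operatorname{int}C(y)$ when $y_1=0$, and $(-1,-\frac12)\in\operatorname{int}C(y)$ when $y_1=1$. Whichever point is taken as $x_\varepsilon$, the other therefore dominates it for $f+\sqrt\varepsilon\,|\cdot-x_\varepsilon|k^0$. The third assertion of [9, Theorems 4.11 and 5.6] fails.

## 3 A Parametric Version of Stegall's Principle

We first consider linear functionals on a convex set. Let $E$ be a Banach space with the RNP, let $D$ be a nonempty closed convex subset of its unit ball, and let $Q$ be the weak\* closure of $D$ in $E^{**}$. For $z\in E^*$, $a\in Q$ and $\gamma>0$, put

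$$\operatorname{gap}(z,a):=\max_Qz-z(a),\qquad D(z,\gamma):=\{x\in D\mid\operatorname{gap}(z,x)<\gamma\}.$$

The gap is nonnegative, affine in $a$ and 2-Lipschitz in $z$. It is jointly continuous for the norm topology in $z$ and the weak\* topology in $a$.

Fix $\tau>0$ and a nonempty compact set $T\subseteq\mathbb R^n$, and put

$$\rho:=(1+16/\tau)^{-n-1}.$$

Let $Q_\tau$ be the set of all $a\in Q$ such that $W\cap D$ is $\tau$-large for every weak\* neighborhood $W$ of $a$. This set is weak\* closed. For $w\in\mathcal C(T,E^*)$ define the weak\* compact set

$$M(w):=\{a\in Q_\tau\mid\operatorname{gap}(w(t),a)=0\text{ for some }t\in T\}.$$

We will make $M(w)$ empty by removing it from one convex piece of $Q$ at a time. The use of weak\* compact convex sets at positive distance from feasible points goes back to Ghoussoub and Maurey [17].

**Lemma 3.1.** *Let $P\subseteq Q$ be nonempty, weak\* compact and convex. Then $P=A\cup P'$, where $A$ and $P'$ are weak\* compact and convex, $P'\ne P$, and for some $x_*\in D$ and $\eta>0$,*

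$$x\in D,\ \|x-x_*\|\ge\rho\quad\Longrightarrow\quad\operatorname{dist}(x,A)\ge\eta. \tag{1}$$

*Proof.* By Theorem 2.3 there is $h\in E^*$ with $\|h\|\le1$ such that $\operatorname{dist}(\cdot,P)-h$ has a strong minimum on $D$, say at $x_*$ with value $\mu$. Choose $\eta>0$ such that this function is at least $\mu+3\eta$ wherever $\|x-x_*\|\ge\rho$. Put

$$A:=P\cap\{h\ge-\mu-\eta\},\qquad P':=P\cap\{h\le-\mu-\eta\}.$$

Some $a\in P$ satisfies $\|a-x_*\|<\operatorname{dist}(x_*,P)+\eta$. Then $h(a)>-\mu-\eta$, so $P'\ne P$. For any $a\in A$ and any $x$ as in (1),

$$\mu+3\eta\le\|x-a\|-h(x)\le2\|x-a\|-h(a)\le2\|x-a\|+\mu+\eta.$$

This gives (1). □

The next lemma is where the dimension of $T$ is used.

**Lemma 3.2.** *Let $A\subseteq Q$ be a nonempty weak\* compact convex set satisfying* (1)*. For every $w\in\mathcal C(T,E^*)$ and $\delta>0$ there is $w'\in\mathcal C(T,E^*)$ with $\|w'-w\|\le\delta$ and $M(w')\cap A=\emptyset$.*

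*Proof.* Put $\gamma:=\delta\eta/4$ and

$$T_1:=\{t\in T\mid D(w(t),2\gamma)\text{ is }\tau\text{-large}\}.$$

For $t\in T_1$ and any $x'\in D(w(t),\gamma/4)$, convexity gives

$$\tfrac78x'+\tfrac18D(w(t),2\gamma)\subseteq D(w(t),\gamma/2).$$

Thus $D(w(t),\gamma/2)$ is $\tau/8$-large. Being bounded, it contains a point at distance at least $\tau/16$ from any given finite-dimensional subspace.

$1^0$: *We construct continuous approximate maximizers that stay away from $x_*$ on $T_1$.* Cover $T$ by nonempty relatively open sets $V_1,\dots,V_N$, on each of which $w$ has oscillation at most $\gamma/4$, so that no point lies in more than $n+1$ of them. Let $(\varphi_i)$ be a subordinate partition of unity. Choose $t_i\in V_i$, with $t_i\in T_1$ whenever $V_i$ meets $T_1$. Then choose successively $x_i\in D(w(t_i),\gamma/2)$ such that

$$\operatorname{dist}\big(x_i,\operatorname{span}\{x_*,x_1,\dots,x_{i-1}\}\big)\ge\tau/16\qquad\text{if }t_i\in T_1. \tag{2}$$

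The continuous map $\bar x(t):=\sum_i\varphi_i(t)x_i\in D$ satisfies

$$\operatorname{gap}(w(t),\bar x(t))<\gamma\qquad(t\in T). \tag{3}$$

Let $t\in T_1$, and let $i_0>\dots>i_r$ be the indices with $\varphi_i(t)>0$. Here $r\le n$, and (2) holds for each of them. Put

$$b_l:=\|\bar x(t)-x_*\|+\sum_{j<l}\varphi_{i_j}(t)\qquad(0\le l\le r+1).$$

For $l\le r$, the vector $\bar x(t)-x_*-\sum_{j<l}\varphi_{i_j}(t)x_{i_j}$ has norm at most $b_l$. By (2), its norm is at least $\varphi_{i_l}(t)\tau/16$. Hence $b_{l+1}\le(1+16/\tau)b_l$. Since $b_{r+1}\ge1$, we get $\|\bar x(t)-x_*\|=b_0\ge\rho$. By continuity this also holds on $\operatorname{cl}T_1$.

$2^0$: *We separate these points from $A$.* Let $t\in\operatorname{cl}T_1$. By (1), $\bar x(t)$ is outside the weak\* compact convex set $A+\frac\eta2B_{E^{**}}$. So there is $u_t\in E^*$ of norm one with

$$u_t(\bar x(t'))>\max_Au_t+\eta/2$$

for all $t'$ in a neighborhood of $t$. On the open set $T\setminus\operatorname{cl}T_1$ take the zero functional. A partition of unity gives $u\in\mathcal C(T,E^*)$ with $\|u\|\le1$ such that

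$$\beta(t):=u(t)(\bar x(t))-\max_Au(t)$$

is nonnegative on $T$ and at least $\eta/2$ on $T_1$. Here we used that $v\mapsto\max_Av$ is convex.

$3^0$: Put $w':=w+\delta u$, and suppose that $a\in A\cap Q_\tau$ maximizes $w'(t)$ on $Q$. Comparing $a$ with $\bar x(t)$ and using (3), we obtain

$$0\le\operatorname{gap}(w(t),a)\le\operatorname{gap}(w(t),\bar x(t))+\delta\,u(t)(a-\bar x(t))<\gamma-\delta\beta(t). \tag{4}$$

In particular, $D(w(t),2\gamma)$ is the trace on $D$ of a weak\* neighborhood of $a$. Since $a\in Q_\tau$, it follows that $t\in T_1$. Then the right-hand side of (4) is at most $\gamma-\delta\eta/2<0$, a contradiction. □

**Lemma 3.3.** *There is a dense set of maps $w\in\mathcal C(T,E^*)$ such that, for every $t\in T$, some slice $D(w(t),\gamma)$ is not $\tau$-large.*

*Proof.* Put $P_0:=Q$. As long as $P_\alpha\ne\emptyset$, write $P_\alpha=A_\alpha\cup P_{\alpha+1}$ by Lemma 3.1. At limit ordinals take intersections. The sets decrease strictly, so they eventually become empty.

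Let $\mathcal U\subseteq\mathcal C(T,E^*)$ be nonempty and open. Let $\alpha$ be the least ordinal such that $M(w)\cap P_\alpha=\emptyset$ for some $w\in\mathcal U$, and fix such a $w$. Since $M(w)$ is compact, $\alpha$ is not a limit ordinal.

Suppose that $\alpha=\alpha'+1$. The function $\operatorname{gap}(w(t),a)$ is bounded away from zero on the compact set $T\times(Q_\tau\cap P_\alpha)$. So $M(w')\cap P_\alpha=\emptyset$ for all $w'$ near $w$. By Lemma 3.2, one such $w'\in\mathcal U$ also has $M(w')\cap A_{\alpha'}=\emptyset$. Then $M(w')\cap P_{\alpha'}=\emptyset$, contrary to the choice of $\alpha$.

Thus $\alpha=0$ and $M(w)=\emptyset$. For each $t$, the compact set of maximizers of $w(t)$ on $Q$ is therefore covered by finitely many weak\* open sets whose traces on $D$ are not $\tau$-large. By compactness of $Q$, their union contains $D(w(t),\gamma)$ for some $\gamma>0$. □

By scaling, Lemma 3.3 holds for every nonempty closed bounded convex set $D\subseteq E$. We now turn to families of functions.

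**Definition 3.4.** Let $S$ be a compact metric space. A family $(g_s)_{s\in S}$ of bounded lower semicontinuous functions on $\Omega$ is *admissible* if $s\mapsto g_s$ is continuous in the supremum norm. A map $w\in\mathcal C(S,X^*)$ *solves* the family if, for every $s$, each minimizing sequence of $g_s-w(s)$ has a subsequence converging in norm to a minimizer.

Suppose that $w$ solves the family. If $s_j\to s$ and $x_j$ minimizes $g_{s_j}-w(s_j)$, then $(x_j)$ is a minimizing sequence of $g_s-w(s)$. Hence

$$s\mapsto\operatorname{Argmin}_\Omega(g_s-w(s))\quad\text{has nonempty values and a compact graph.} \tag{5}$$

The converse part of the main theorem uses the following construction in $\ell_2$, with unit vectors $e_j$. Put

$$\Omega_j:=\{v+e_j\mid v\in\operatorname{span}\{e_1,\dots,e_{j-1}\},\ \|v\|\le2\},\qquad\Omega^0:=\bigcup_{j\ge1}\Omega_j.$$

The sets $\Omega_j$ are compact and have mutual distances at least one, so the bounded set $\Omega^0$ is closed. Let $(s_j)$ be a sequence in $S$ all of whose tails are dense. Let $\theta:[0,\infty)\to[0,\infty)$ be continuous with $\theta(0)=0$. For $x=v+e_j\in\Omega_j$ put

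$$h(x):=\tfrac14\|v\|^2+\tfrac1j,\qquad g_s(x):=h(x)+\theta(d(s,s_j)). \tag{6}$$

This family is admissible.

**Lemma 3.5.** *Let $z\in\ell_2$ with $\|z\|\le1$, and put $r_j(z):=z_j-\sum_{i\ge j}z_i^2$. If $g_s-z$ attains its minimum on $\Omega^0$, then $\theta(d(s,s_j))<r_j(z)$ for some $j$.*

*Proof.* The minimum over $\Omega_j$ is attained at $v=2\sum_{i<j}z_ie_i$ and equals

$$-\|z\|^2+\tfrac1j+\theta(d(s,s_j))-r_j(z).$$

Since $r_j(z)\to0$ and a subsequence of $(s_j)$ tends to $s$, the infimum over $\Omega^0$ is at most $-\|z\|^2$. If it is attained in $\Omega_j$, then $\frac1j+\theta(d(s,s_j))\le r_j(z)$. □

We can now prove the parametric principle.

**Theorem 3.6.** *For a nonempty compact metric space $S$, the following are equivalent.*

1. *$S$ is a C-space.*
2. *Whenever* (A1) *holds and $(g_s)_{s\in S}$ is admissible, the maps that solve the family contain a dense $G_\delta$ subset of $\mathcal C(S,X^*)$.*
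3. *For every admissible family on a nonempty closed bounded subset of $\ell_2$, there is $w\in\mathcal C(S,\ell_2)$ with $\|w\|\le1$ such that every $g_s-w(s)$ attains its minimum.*

*Proof.* $1\Rightarrow2$. Call a bounded function $g$ on $\Omega$ *$\tau$-tight* if $\{g<\inf g+\gamma\}$ is not $\tau$-large for some $\gamma>0$. The $\tau$-tight functions form an open set in the supremum norm. For fixed $g$, the set

$$G(g):=\{z\in X^*\mid g-z\text{ is }\tau\text{-tight}\}$$

is therefore open.

Every $w\in\mathcal C(T,X^*)$, with $T\subseteq\mathbb R^n$ compact, can be uniformly approximated by continuous maps into $G(g)$. To see this, take $E=X\times\mathbb R$ with the maximum norm, and let $D$ be the closed convex hull of the graph of $g$. Lemma 3.3 gives a map $(w',-c)$ close to $(w,-1)$, each of whose values has a slice that is not $\tau$-large. This property is unchanged when we divide by $c(t)>0$. Hence $w'/c$ is close to $w$ and takes its values in $G(g)$.

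It follows that $G(g)\cap U$ is aspherical for every open ball $U\subseteq X^*$. It is nonempty, as we see by taking $T$ to be a point. A continuous map $\varphi$ from a sphere into $G(g)\cap U$ extends to a map from the closed ball $T$ into $U$. Approximate this extension by $\psi:T\to G(g)\cap U$. If the approximation is close enough, the segments $[\varphi(t),\psi(t)]$, for $t$ in the sphere, lie in $G(g)\cap U$. So $\varphi$ is null-homotopic there.

The passage from this fiberwise property to a selection is standard [16, 18]. Put

$$\mathcal G_\tau:=\{w\in\mathcal C(S,X^*)\mid g_s-w(s)\text{ is }\tau\text{-tight for all }s\}.$$

This set is open because $S$ is compact. Given $w_0\in\mathcal C(S,X^*)$ and $\delta>0$, the map

$$\Phi(s):=\{z\in G(g_s)\mid\|z-w_0(s)\|<\delta\}$$

has an open graph and aspherical values. By Theorem 2.5, $\mathcal G_\tau$ is dense. By Baire's theorem, so is $\bigcap_j\mathcal G_{1/j}$.

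For $w$ in this intersection, every minimizing sequence of $g_s-w(s)$ is totally bounded. It has a subsequence converging in $\Omega$, and the limit is a minimizer by lower semicontinuity.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Let positive numbers $\varepsilon_i$ be given. We may assume that they decrease. For $l\ge0$ put $N_l:=2^{l+3}$ and $M_l:=N_0+\dots+N_l$, and put $M_{-1}:=0$. Consider the family (6) with

$$\theta(t):=\sum_{l\ge0}2^{1-l}\min\{1,\,3t/\varepsilon_{M_l}\}.$$

Let $w=(w_j)$ be given by assertion 3. By Lemma 3.5, the open sets

$$V_{j,l}:=\{s\mid\theta(d(s,s_j))<r_j(w(s)),\ \ 2^{-l-1}<w_j(s)<2^{1-l}\}\qquad(j\ge1,\ l\ge0)$$

cover $S$. On $V_{j,l}$ we have $\theta(d(s,s_j))<2^{1-l}$, hence $d(s,s_j)<\varepsilon_{M_l}/3$. So $\operatorname{diam}V_{j,l}<\varepsilon_{M_l}$.

Suppose that $s$ lies in $N$ of these sets with the same $l$, and let $j$ be the least of their indices. Since $r_j(w(s))>0$,

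$$2^{1-l}>w_j(s)>\sum_{i\ge j}w_i(s)^2\ge N4^{-l-1}.$$

Thus $N<N_l$.

Take a partition of unity $(\varphi_{j,l})$ subordinate to this cover, with only finitely many nonzero members. For a nonempty finite set $J\subseteq\mathbb N$ put

$$W_{J,l}:=\Big\{s\ \Big|\ \min_{j\in J}\varphi_{j,l}(s)>\max_{j\notin J}\varphi_{j,l}(s)\Big\}.$$

This is an open subset of $V_{j,l}$ for each $j\in J$. For fixed $l$ and $r$, the sets $W_{J,l}$ with $|J|=r$ are pairwise disjoint. For $1\le r\le N_l$, let them form the family $\mathcal V_i$ with $i=M_{l-1}+r$. Their diameters are less than $\varepsilon_{M_l}\le\varepsilon_i$.

Given $s$, choose $l$ such that $J:=\{j\mid\varphi_{j,l}(s)>0\}$ is nonempty. Then $|J|<N_l$ and $s\in W_{J,l}$. So the families $\mathcal V_i$ cover $S$. □

## 4 Variational Principles for Relaxed Minimal Solutions

On a finite feasible set, a cycle of dominations survives every small perturbation. A principle that covers all maps in (A2) must therefore relax the solution concept. We allow finite mixtures of feasible points and evaluate the cone at their mean outcome.

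**Definition 4.1.** Points $x_1,\dots,x_r\in\Omega$ with weights $\lambda_i\ge0$, $\sum_i\lambda_i=1$, form a *relaxed minimal solution* of $(\mathrm P_z)$ if $y:=\sum_i\lambda_if_z(x_i)$ satisfies

$$\big(y-\operatorname{int}C(y)\big)\cap\operatorname{conv}f_z(\Omega)=\emptyset.$$

The points $x_i$ are actual feasible points, so no closure of the image is involved. For $m=1$ and $C(y)=\mathbb R_+$, a relaxed minimal solution exists exactly when $f_z$ attains its minimum.

**Theorem 4.2.** *Let* (A1)–(A3) *hold and let $\delta>0$. Then there is $z\in X^*$ with $\|z\|<\delta$ such that $(\mathrm P_z)$ has a relaxed minimal solution $x_1,\dots,x_r$ with $r\le m$. Moreover, if $y$ is its mean outcome, there is a vector $\omega$ in*

$$\Lambda(y):=\{\omega\in\mathbb R^m\mid\langle\omega,k^0\rangle=1,\ \langle\omega,d\rangle\ge0\text{ for all }d\in C(y)\}$$

*such that every $x_i$ minimizes $\langle\omega,f_z\rangle$ on $\Omega$.*

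*Proof.* Let $B\subset\mathbb R^m$ be a closed ball containing $f_z(\Omega)$ for all $\|z\|\le\delta$. Each $\Lambda(y)$ is nonempty and convex, and its elements are strictly positive on $\operatorname{int}C(y)$.

By (A2), a vector $d\in\operatorname{int}C(y)$ lies in $C(y')$ for all $y'$ near $y$. Hence $\Lambda$ has a closed graph. By (A2) and compactness, one ball around $k^0$ lies in $C(y)$ for all $y\in B$. Hence $\Lambda(B)$ is bounded, and $S:=\operatorname{conv}\Lambda(B)$ is compact.

Every $\omega\in S$ is nonnegative on $K$. By (A3), the functions $g_\omega:=\langle\omega,f\rangle$ are lower semicontinuous, so they form an admissible family. Theorem 3.6 gives a map $w$ with $\|w\|<\delta$ that solves this family.

The compact convex sets $P(\omega):=\operatorname{conv}\operatorname{cl}f_{w(\omega)}(\Omega)\subseteq B$ depend continuously on $\omega$ in the Hausdorff metric. Let $\Gamma(\omega)$ be the set of minimizers of $\langle\omega,\cdot\rangle$ on $P(\omega)$. Then $\Gamma$ has a closed graph and nonempty convex values. Kakutani's theorem, applied to $(y,\omega)\mapsto\Gamma(\omega)\times\Lambda(y)$ on $B\times S$, gives

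$$y\in\Gamma(\omega),\qquad\omega\in\Lambda(y).$$

Fix $z:=w(\omega)$. The point $y$ is a convex combination of points $y_i\in\operatorname{cl}f_z(\Omega)$ that minimize $\langle\omega,\cdot\rangle$. They lie in a hyperplane, so by Carathéodory's theorem $m$ of them suffice.

Write $y_i=\lim_jf_z(x^j)$. Then $(x^j)$ is a minimizing sequence of $\langle\omega,f_z\rangle=g_\omega-w(\omega)$, and a subsequence converges to a minimizer $x_i$. By (A3), $y_i-f_z(x_i)\in K$. Since $\omega$ vanishes on this vector and is positive on $K\setminus\{0\}$, we get $y_i=f_z(x_i)$.

Finally, $y$ minimizes $\langle\omega,\cdot\rangle$ on $\operatorname{conv}f_z(\Omega)$, while this functional is smaller than $\langle\omega,y\rangle$ on $y-\operatorname{int}C(y)$. So the two sets are disjoint. □

For convex problems the relaxation disappears.

**Corollary 4.3.** *In Theorem 4.2, suppose also that $\Omega$ is convex and $f$ is $K$-convex. Then $x_*:=\sum_i\lambda_ix_i$ is a weakly minimal solution of $(\mathrm P_z)$.*

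*Proof.* We have $y-f_z(x_*)\in K$ and $\langle\omega,y-f_z(x_*)\rangle\le0$. Hence $f_z(x_*)=y$. □

The same method localizes solutions near an approximate minimizer. This gives a valid counterpart of [9, Theorem 4.11]. Unlike there, approximate optimality is assumed for the cones at all $y\in\mathbb R^m$, and the conclusion concerns one cone.

**Theorem 4.4.** *Let* (A1) *and* (A2) *hold, let $\xi$ be continuous, and let $f:\Omega\to\mathbb R^m$ be bounded and continuous. Suppose that $\bar x\in\Omega$ and $\varepsilon>0$ satisfy*

$$\big(f(\bar x)-\varepsilon k^0-\operatorname{int}C(y)\big)\cap f(\Omega)=\emptyset\qquad\text{for all }y\in\mathbb R^m.$$

*Put $F_z:=f_z+\sqrt\varepsilon\,\|\cdot-\bar x\|k^0$ and let $0<\delta<\sqrt\varepsilon$. Then there are $z\in X^*$ with $\|z\|<\delta$, points $x_0,\dots,x_m\in\Omega$, and $y\in\operatorname{conv}\{F_z(x_0),\dots,F_z(x_m)\}$ such that for every $i$,*

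1. $\|x_i-\bar x\|\le\varepsilon/(\sqrt\varepsilon-\delta)$,
2. $\big(F_z(x_i)-\operatorname{int}C(y)\big)\cap F_z(\Omega)=\emptyset$.

*Proof.* Let $B$ be a closed ball containing $F_z(\Omega)$ for all $\|z\|\le\delta$. The family

$$g_y(x):=\xi(f(x)-f(\bar x),y)+\sqrt\varepsilon\,\|x-\bar x\|\qquad(y\in B)$$

is admissible. Let $w$ solve it, with $\|w\|<\delta$. By (5) and Carathéodory's theorem, the map

$$y\mapsto\operatorname{conv}F_{w(y)}\big(\operatorname{Argmin}_\Omega(g_y-w(y))\big)$$

has a compact graph and nonempty convex values in $B$. So it has a fixed point $y$. Put $z:=w(y)$, and choose minimizers $x_0,\dots,x_m$ of $g_y-z$ with $y\in\operatorname{conv}\{F_z(x_i)\}$.

The hypothesis gives $\xi(f(x_i)-f(\bar x),y)\ge-\varepsilon$. Comparing $x_i$ with $\bar x$ yields $-\varepsilon+(\sqrt\varepsilon-\delta)\|x_i-\bar x\|\le0$, which is assertion 1.

We also have $g_y-z=\xi(F_z(\cdot)-f(\bar x),y)$. By subadditivity, a point $x$ with $F_z(x)\in F_z(x_i)-\operatorname{int}C(y)$ would give this function a smaller value than $x_i$ does. This proves assertion 2. □

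We close the section by examining the restrictions in Theorem 4.2.

**Remark 4.5.** The RNP is necessary. For $m=1$ and linear $f$, the conclusion says that the functionals attaining their supremum on $\Omega$ are dense in $X^*$. By the theorem of Huff and Morris [19], this holds for all nonempty closed bounded sets only if $X$ has the RNP.

**Example 4.6.** The bound $r\le m$ is sharp. Let $\Omega=\{1,\dots,m\}\subset\mathbb R$, $f(i)=e_i$ and $k^0=(1,\dots,1)$. Let $\Pi$ be the orthogonal projection onto $(k^0)^\perp$, and put

$$u(y):=\tfrac1m\langle k^0,y\rangle+\tfrac12|\Pi y|^2,\qquad C(y):=\{d\mid\langle\nabla u(y),d\rangle\ge0\}.$$

A relaxed minimal solution minimizes the convex function $u$ on $\operatorname{conv}f_z(\Omega)$. Its weight vector $\lambda$ therefore minimizes $\frac12|\lambda-k^0/m|^2-z\sum_ii\lambda_i$ over the simplex. For small $z$, all $m$ weights are positive.

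**Example 4.7.** Theorem 4.2 can fail for an infinite-dimensional image space, even if $f$ has relatively compact range and all Borel probability measures are admitted as mixtures.

Take (6) with $S=[0,1]^2$ and $\theta(t)=t$, and let $\mathcal L$ be Lebesgue measure on $S$. Let $\mathcal F$ be the completion of the signed measures of total mass zero on $S$ in the Kantorovich–Rubinstein norm. On $Y:=\mathbb R\times\mathcal F$ put

$$k^0:=(1,0),\qquad u(t,\nu):=t+\|\nu\|,\qquad C(y):=\{d\mid u'(y;-d)\le0\}.$$

The directional derivative $u'$ is jointly upper semicontinuous, and $\operatorname{int}C(y)=\{d\mid u'(y;-d)<0\}$. So (A2) holds in $Y$. For $x\in\Omega_j$ put $f(x):=(h(x),\delta_{s_j}-\mathcal L)$, where $\delta_{s_j}$ is the Dirac measure.

Let $\|z\|\le\frac12$. A weakly minimal element of the convex set of means $\int f_z\,d\mu$ would minimize $u$ on that set. By the Kantorovich–Rubinstein theorem,

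$$u\Big(\int f_z\,d\mu\Big)=\min_\kappa\int\big(g_s(x)-z(x)\big)\,d\kappa(s,x),$$

where $\kappa$ ranges over the couplings of $\mathcal L$ and $\mu$. Piecewise constant choices of approximate minimizers show that the infimum over $\mu$ is $\int_S\inf_{\Omega^0}(g_s-z)\,ds$.

If this infimum were attained, $g_s-z$ would attain its minimum for almost every $s$. By Lemma 3.5, all such $s$ lie in the discs with centers $s_j$ and radii $|z_j|$. Their total area is at most $\pi/4<1$, a contradiction.

## 5 Variational Principles for Unrelaxed Solutions

We now determine when the solutions of Definition 2.1 can be obtained for all problems, without convexity. Let $\prec$ denote either $\prec_N$ or $\prec_M$, and let *solution* mean weakly nondominated or weakly minimal solution, respectively. Under (A2), $\prec$ is irreflexive and is an open subset of $\mathbb R^m\times\mathbb R^m$.

**Definition 5.1.** The relation $\prec$ is *acyclic* if there are no points with $y_1\prec y_2\prec\dots\prec y_N\prec y_1$.

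As in Definition 2.1, cones are evaluated at the perturbed values. A constant shift along $k^0$ can then change the solution set, and we allow a small one as part of the perturbation.

**Theorem 5.2.** *Under* (A2)*, the following are equivalent.*

1. *$\prec$ is acyclic.*
2. *For all $X,\Omega,f$ satisfying* (A1) *and* (A3) *and all $\delta>0$, there are $z\in X^*$ and $c\in\mathbb R$ with $\|z\|<\delta$ and $|c|<\delta$ such that $f_z-ck^0$ has a solution.*
3. *For every nonempty complete metric space $\Omega$, every $f$ satisfying* (A3) *and every $\delta\in(0,1)$, there are $x_*\in\Omega$ and $c\in[0,\delta)$ such that $x_*$ is a solution for $f+(\delta\,d(\cdot,x_*)-c)k^0$.*

*Proof.* Suppose that $y_1,\dots,y_N$ is a cycle. Take $\Omega=\{1,\dots,N\}\subset\mathbb R$ and $f(i)=y_i$. Since $\prec$ is open, the cycle persists under small perturbations. So assertions 2 and 3 both fail.

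Now let $\prec$ be acyclic, and let $\prec^*$ be its transitive closure. Put $A:=\operatorname{cl}f(\Omega)$ and

$$L:=\{y\in\mathbb R^m\mid\text{no }a\in A\text{ satisfies }a\prec^*y\}.$$

The set $L$ is closed, and

$$y'\prec y,\ y\in L\quad\Longrightarrow\quad y'\in L. \tag{7}$$

In particular, $L-K\subseteq L$ and $L-tk^0\subseteq L$ for $t\ge0$.

There is a point $\bar y\in A\cap L$, by the argument of Bergstrom [20] and Walker [21]. Otherwise finitely many of the open sets $\{y\mid a_i\prec^*y\}$, $a_i\in A$, would cover $A$. Each $a_i$ would then be preceded by some $a_j$, which produces a cycle.

Define

$$g(x):=\min\big\{1,\ \inf\{t\ge0\mid f(x)-tk^0\in L\}\big\}.$$

For $t<0$ we have $f(x)\prec f(x)-tk^0$, so $f(x)-tk^0\notin L$. Hence, for every $t<1$,

$$f(x)-tk^0\in L\iff g(x)\le t. \tag{8}$$

By (A3), the closedness of $L$ and the inclusion $L-K\subseteq L$, the left-hand side defines a closed subset of $\Omega$. So $g$ is lower semicontinuous.

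If $t>0$ and $f(x)$ is close enough to $\bar y$, then $f(x)-tk^0\prec\bar y$. By (7), it follows that $\inf g=0$.

For assertion 2, take a small $z$ from Theorem 2.3, and let $x_*$ be the strong minimizer of $g-z$. Put $c:=\min(g-z)$ and $\psi:=z+c$. Then $|c|\le\|z\|\sup_\Omega\|x\|$. For assertion 3, take $x_*$ from Theorem 2.2, and put $c:=g(x_*)$ and $\psi:=c-\delta\,d(\cdot,x_*)$.

In both cases $\psi<1$ and $\psi\le g$, with equality only at $x_*$. By (8), $x_*$ is the only point that $f-\psi k^0$ maps into $L$. By (7) and irreflexivity, $x_*$ is a solution for $f-\psi k^0$. □

If $C(y+tk^0)=C(y)$ for all $y$ and $t$, the constant $c$ does not affect the solutions and can be omitted. We make no claim that it can be omitted in general.

## 6 Applications to Necessary Conditions and Equilibria

Theorem 4.2 gives first-order conditions in terms of the cone at the outcome of the solution.

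**Theorem 6.1.** *Let* (A1)–(A3) *hold, and let $\delta,z,y,\omega$ and $x_i$ be as in Theorem 4.2. Let $\|h\|=1$. Suppose that $x_i+th\in\Omega$ for all small $t>0$ and that the one-sided directional derivative $df(x_i,h)$ exists. Then*

$$df(x_i,h)\notin-\delta k^0-C(y).$$

*If $x_i\in\operatorname{int}\Omega$ and $f$ is Gâteaux differentiable at $x_i$, then $\langle\omega,df(x_i,\cdot)\rangle=z$.*

*Proof.* Since $x_i$ minimizes $\langle\omega,f\rangle-z$, we have $\langle\omega,df(x_i,h)\rangle\ge z(h)>-\delta$. On $-\delta k^0-C(y)$ the functional $\omega$ is at most $-\delta$. This proves the first assertion. For the second, apply the inequality to $h$ and $-h$. □

Georgiev [10] obtained equilibria of perturbed games with partially convex costs. Theorem 3.6 gives mixed equilibria for costs with finitely many product terms. No strategy set has to be convex or compact.

**Theorem 6.2.** *For $i=1,\dots,N$, let $\Omega_i\subseteq X_i$ satisfy* (A1)*, and let player $i$ have the cost*

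$$c_i(x_1,\dots,x_N)=h_i(x_i)+\sum_{l=1}^{p}\prod_{j=1}^Na_{ilj}(x_j),$$

*where the $h_i$ are bounded and lower semicontinuous and the $a_{ilj}$ are bounded and continuous. For every $\delta>0$ there are $z_i\in X_i^*$ with $\|z_i\|<\delta$ such that the game with costs $c_i(x)-z_i(x_i)$ has a Nash equilibrium in finitely supported mixed strategies.*

*Proof.* Put $a_j:=(a_{ilj})_{i,l}:\Omega_j\to\mathbb R^{Np}$ and $S:=\prod_j\operatorname{cl}\operatorname{conv}a_j(\Omega_j)$. For $s=(s_{ilj})\in S$ define

$$g_s^i(x_i):=h_i(x_i)+\sum_la_{ili}(x_i)\prod_{j\ne i}s_{ilj}.$$

This is the expected cost of $x_i$ when the other players randomize independently and the $a_{ilj}$ have the means $s_{ilj}$. Each family $(g_s^i)_{s\in S}$ is admissible. Let $w_i$ solve it, with $\|w_i\|<\delta$. By (5) and Kakutani's theorem, the map

$$s\mapsto\prod_i\operatorname{conv}a_i\big(\operatorname{Argmin}_{\Omega_i}(g_s^i-w_i(s))\big)$$

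has a fixed point $s$. Put $z_i:=w_i(s)$. Each player then has a finite mixture of minimizers of $g_s^i-z_i$ that realizes the corresponding component of $s$. These mixtures form a Nash equilibrium. □

## References

[1] Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)

[2] Stegall, C.: Optimization of functions on certain subsets of Banach spaces. Math. Ann. **236**, 171–176 (1978)

[3] Yu, P.L.: Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. J. Optim. Theory Appl. **14**, 319–377 (1974)

[4] Chen, G.Y., Yang, X.Q.: Characterizations of variable domination structures via nonlinear scalarization. J. Optim. Theory Appl. **112**, 97–110 (2002)

[5] Eichfelder, G.: Variable Ordering Structures in Vector Optimization. Springer, Berlin (2014)

[6] Bao, T.Q., Eichfelder, G., Soleimani, B., Tammer, C.: Ekeland's variational principle for vector optimization with variable ordering structure. J. Convex Anal. **24**, 393–415 (2017)

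[7] Bao, T.Q., Mordukhovich, B.S., Soubeyran, A.: Variational analysis in psychological modeling. J. Optim. Theory Appl. **164**, 290–315 (2015)

[8] Bao, T.Q., Mordukhovich, B.S., Soubeyran, A., Tammer, C.: Vector optimization with domination structures: variational principles and applications. arXiv:2102.08195 (2021)

[9] Soleimani, B., Tammer, C.: A vector-valued Ekeland's variational principle in vector optimization with variable ordering structures. Report No. 02, Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg (2016)

[10] Georgiev, P.G.: Parametric Borwein–Preiss variational principle and applications. Proc. Amer. Math. Soc. **133**, 3211–3225 (2005)

[11] Veselý, L.: A parametric smooth variational principle and support properties of convex sets and functions. J. Math. Anal. Appl. **350**, 550–561 (2009)

[12] Deville, R., Procházka, A.: A parametric variational principle and residuality. J. Funct. Anal. **256**, 3568–3587 (2009)

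[13] Topalova, H., Zlateva, N.: Simultaneous perturbed minimization of a convergent sequence of functions. arXiv:2310.19749 (2023)

[14] Haver, W.E.: A covering property for metric spaces. In: Topology Conference, Lecture Notes in Math. **375**, 108–113. Springer, Berlin (1974)

[15] Engelking, R.: Theory of Dimensions, Finite and Infinite. Heldermann, Lemgo (1995)

[16] Uspenskij, V.V.: A selection theorem for C-spaces. Topology Appl. **85**, 351–374 (1998)

[17] Ghoussoub, N., Maurey, B.: $H_\delta$-embeddings in Hilbert space and optimization on $G_\delta$-sets. Mem. Amer. Math. Soc. **62**, no. 349 (1986)

[18] Gutev, V., Valov, V.: Continuous selections and C-spaces. Proc. Amer. Math. Soc. **130**, 233–242 (2002)

[19] Huff, R.E., Morris, P.D.: Geometric characterizations of the Radon–Nikodým property in Banach spaces. Studia Math. **56**, 157–164 (1976)

[20] Bergstrom, T.C.: Maximal elements of acyclic relations on compact sets. J. Econom. Theory **10**, 403–404 (1975)

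[21] Walker, M.: On the existence of maximal elements. J. Econom. Theory **16**, 470–474 (1977)
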